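# Entanglement-assisted quantum codes of fixed dimension beyond the codeword stabilized and classical limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when entanglement-assisted (EA) quantum codes are required to be codeword stabilized (CWS), and whether a general EA code is limited by classical codes at all. The dimension $M$ is fixed, the length $n$ grows, and the number of ebits is unrestricted. For qubits and every $M\ge2$ other than $3$, we show that the largest minimum distance is $\frac{3M^2}{4(M^2-1)}n-O(\log n)$. For EA-CWS codes and every $M\ge2$, it is $\frac{3K}{4(K-1)}n-O(1)$, where $K=2\lceil M/2\rceil\,2^{\lceil\log_2M\rceil}$. Together with a lower bound for $M=3$, this shows that long EA-CWS codes are suboptimal whenever $M$ is not a power of two. For every odd $M\ge3$, we obtain long EA codes for which no classical quaternary code of the same length and distance has $M^2$ words. We also determine the optimal relative distance for qudits of any dimension when $M$ is sufficiently large. The constructions use Kochen–Specker configurations to remove the divisibility condition from the equality case of the Plotkin bound.

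## I. Introduction

Entanglement shared in advance helps a sender and a receiver protect quantum information [1], [2]. An $((n,M,d;c))$ entanglement-assisted (EA) code carries an $M$-dimensional system in $n$ transmitted qubits, consumes $c$ ebits, and detects every error of weight below $d$. Linear programming bounds on these parameters follow from split versions of the Shor–Laflamme weight enumerators [3], [4]. EA stabilizer codes also satisfy a Plotkin bound [5].

Lai, Tseng, and Yu [6] brought the semidefinite programming (SDP) method for classical codes [7] to this setting. They work with EA codeword stabilized (CWS) codes [8], [9], because the word operators and the isotropic subgroup of such a code form a classical quaternary code whose triples can be counted. Classical codes also underlie the other standard constructions. For instance, one can teleport the logical state, protect the $M^2$ measurement outcomes with a classical code, and send its symbols directly or by dense coding [10], [11].

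Let $A_q(n,d)$ be the largest size of a $q$-ary code of length $n$ and distance $d$. The teleportation schemes satisfy
$$M^2\le A_4(n,d),\tag{1}$$
and so does every EA-CWS code (Lemma 5). Since [6], SDP bounds have been developed for unassisted codes without the CWS assumption [12], and DeFranco and Nemec have given EA codes outside the CWS framework [13]. We know of no proof that such codes reach parameters unavailable to EA-CWS codes, and of no discussion of (1) for general EA codes.

In this paper we ask whether the CWS assumption costs anything, and whether (1) survives without it. We answer both questions for long codes of fixed dimension, with $c$ unrestricted. Put
$$\pi_q(N)=\Big(1-\frac1q\Big)\frac{N}{N-1},$$
which decreases with $N$. We show that the optimal relative distance of EA-CWS qubit codes tends to $\pi_4(K)$, where $K=2\lceil M/2\rceil\,2^{\lceil\log_2M\rceil}$. For general qubit codes with $M\ne3$, it tends to $\pi_4(M^2)$. For odd $M$, inequality (1) would force a relative distance of at most $\pi_4(M^2+1)$, so (1) is false in general.

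For $M=3$ we do not find the exact value. We place it between $121/144$ and $27/32$, which already exceeds the CWS value $4/5$ and the classical value $5/6$. For qudits of dimension $D$, we show that the limit is $\pi_{D^2}(M^2)$ for all sufficiently large $M$.

The main step concerns classical messages. A $q$-ary code with $N$ words can meet the Plotkin bound only if $q$ divides $N$. We prove that if the sender obtains her codeword by measuring half of an entangled state, then the bound is met exactly, at a suitable length, for every $q$ and all sufficiently large $N$.

That Kochen–Specker sets can improve zero-error communication was discovered by Cubitt, Leung, Matthews, and Winter [14], who build a channel from the given set. Here the error model is prescribed, and every possible pair of outcomes must give distant words. For qubits we achieve this with Mermin's pentagram [15]. For general alphabets we use the carry bits of additions modulo $q$, together with a modular Kochen–Specker theorem that goes back to Harding, Jager, and Smith [16].

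Section II recalls the classical and EA Plotkin bounds. Section III treats EA-CWS codes. Section IV constructs the codes for classical messages, and Section V converts them into EA quantum codes. Section VI derives the optimal distances and compares them, and Section VII concludes.

## II. Preliminaries

We write $[N]=\{1,\dots,N\}$, $\tau$ for the normalized trace, and $\mathbb E_t$ for the uniform average over a finite set. Hilbert spaces are finite-dimensional. A *measurement* is a family of mutually orthogonal projections, possibly zero, with sum $I$. Throughout, $M,N\ge2$.

### A. Classical codes of large distance

Let $\Sigma$ be an alphabet of size $q$, and let $d(x,y)$ be the Hamming distance.

**Lemma 1** (Plotkin [17]). *A code of $N$ words in $\Sigma^n$ has minimum distance $d\le\pi_q(N)n$. Equality holds if the code is equidistant and each symbol occurs $N/q$ times in each coordinate. If $q\nmid N$, then $d\le\pi_q(N+1)n$.*

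*Proof.* Suppose that the symbol $a$ occurs $n_a$ times in a given coordinate, and let $\eta=\sum_a(n_a-N/q)^2$. The fraction of ordered pairs of distinct words that differ there is
$$\frac{N^2-\sum_an_a^2}{N(N-1)}=\pi_q(N)-\frac{\eta}{N(N-1)}.\tag{2}$$
Summing over the coordinates gives the first two claims. If $N\equiv\nu\pmod q$ with $0<\nu<q$, then $\eta\ge\nu(q-\nu)/q\ge1-1/q$. So (2) is at most $\pi_q(N+1)$. ∎

### B. Entanglement-assisted quantum codes

Consider qudits of dimension $D\ge2$, and take $\Sigma=\mathbb Z_D^2$ and $q=D^2$. For $z\in\Sigma^n$, let $E_z$ be the tensor product of the Weyl operators $X^aZ^b$ with $(a,b)=z_i$. These operators are orthonormal with respect to $\tau$, and $E_zE_{z'}$ is a phase times $E_{z+z'}$. For $J\subset[n]$ and any operator $Y$,
$$\sum_{\operatorname{supp}z\subset J}E_zYE_z^\dagger=D^{|J|}\,I_J\otimes\operatorname{Tr}_JY.\tag{3}$$

**Definition 2** ([4], [6] for $D=2$). An $((n,M,d;c))_D$ *EA code* is an $M$-dimensional subspace of $(\mathbb C^D)^{\otimes n}\otimes(\mathbb C^D)^{\otimes c}$, with projector $P$, such that

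1. every unit vector in it has reduced state $D^{-c}I$ on the last $c$ qudits;
2. $P(E_z\otimes I)P$ is a multiple of $P$ whenever $\operatorname{wt}(z)<d$.

Thus $d$ is a lower bound on the minimum distance. Let $d_D(n,M)$ be the largest $d$ for which such a code exists with some $c$.

Call the two tensor factors $A$ and $B$. By polarization, condition 1 gives, for an orthonormal basis $\{\psi_j\}$ of the code,
$$\operatorname{Tr}_A|\psi_j\rangle\langle\psi_k|=\delta_{jk}D^{-c}I.\tag{4}$$

The next bound is proved in [5] for stabilizer codes. The general case can be deduced from [18] by teleportation and dense coding, and we do not claim it as new. We give a direct proof with weight enumerators.

**Lemma 3.** $d_D(n,M)\le\pi_{D^2}(M^2)\,n$.

*Proof.* Abbreviate $E_z\otimes I$ to $E_z$, and put
$$A_z=M^{-2}|\operatorname{Tr}(E_zP)|^2,\qquad B_z=M^{-1}\operatorname{Tr}(E_zPE_z^\dagger P).$$
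By Cauchy–Schwarz, $B_z\ge A_z\ge0$. Moreover, $B_z=A_z$ when $\operatorname{wt}(z)<d$.

By (4), $\operatorname{Tr}_AP=MD^{-c}I$, and $D^c\operatorname{Tr}_BP$ is a projection of rank $MD^c$. Hence (3) and Parseval's identity give
$$\sum_zB_z=D^{n-c}M,\qquad\sum_zA_z=D^{n-c}/M.$$
For $J=[n]\setminus\{i\}$, the operator $\operatorname{Tr}_JP$ has trace $M$ and acts in dimension $D^{c+1}$. Therefore
$$\sum_{z:\,z_i=0}B_z=\frac{D^{n-1}}M\operatorname{Tr}\big((\operatorname{Tr}_JP)^2\big)\ge\frac{D^{n-c}M}{q}.$$
Combining these facts,
$$d\,D^{n-c}\Big(M-\frac1M\Big)\le\sum_z\operatorname{wt}(z)B_z\le n\Big(1-\frac1q\Big)D^{n-c}M,$$
which is the claim. ∎

## III. EA-CWS codes

This section determines the optimal distance of long EA-CWS codes. Here $D=2$. We identify Pauli operators, up to phase, with their labels, and write $\langle\cdot,\cdot\rangle$ for the symplectic form.

**Definition 4** ([6], [9]). An EA code is an *EA-CWS code* if it has an orthonormal basis $\psi_j=(E_{w_j}\otimes I)|S\rangle$, $j\in[M]$, where $|S\rangle$ is a stabilizer state on $n+c$ qubits, $w_1=0$, and the word operators $E_{w_j}$ commute.

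Let $S$ be the space of labels of the stabilizer of $|S\rangle$. Its *isotropic subgroup* is $S_I=\{z:(z,0)\in S\}$. Let $d_{\rm CWS}(n,M)$ be the largest distance of an EA-CWS code, again with $c$ unrestricted.

The undetectable errors in the next proof are those identified in [6]. We add the observation that condition 1 forces $S_I$ to contain many of them.

**Lemma 5.** *Let $s=\lceil\log_2M\rceil$. For an $((n,M,d;c))$ EA-CWS code, there is an $s$-dimensional subspace $S_0\subset S_I$ such that the cosets $w_j+S_0$ are disjoint and their union has minimum distance at least $d$. In particular, $M^2\le M2^s\le A_4(n,d)$.*

*Proof.* The number $\langle S|E_z\otimes E_y|S\rangle$ has modulus $1$ if $(z,y)\in S$ and vanishes otherwise. Since $S=S^\perp$, the projection of $S$ to the first $n$ qubits is $S_I^\perp$.

Let $j\ne k$. If $w_j+w_k\in S_I^\perp$, then $\langle\psi_j|I\otimes E_y|\psi_k\rangle\ne0$ for some $y$, contrary to (4). So the $M$ functionals $\langle w_j,\cdot\rangle$ are distinct on $S_I$, and their common kernel $S_g$ has codimension at least $s$ in $S_I$. Choose an $s$-dimensional subspace $S_0\subset S_I$ with $S_0\cap S_g=0$.

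If $0\ne z\in S_0$, the numbers $\langle\psi_j|E_z|\psi_j\rangle=(-1)^{\langle w_j,z\rangle}\langle S|E_z|S\rangle$ are not all equal. If $z\in w_j+w_k+S_0$ with $j\ne k$, then $\langle\psi_j|E_z|\psi_k\rangle\ne0$. In both cases $E_z$ is undetectable, so $z\neq0$ and $\operatorname{wt}(z)\ge d$. ∎

**Theorem 6.** *Fix $M\ge2$, and let $s=\lceil\log_2M\rceil$, $M'=2\lceil M/2\rceil$, and $K=M'2^s$. As $n\to\infty$,*
$$\pi_4(K)\,n-O(1)\le d_{\rm CWS}(n,M)\le\pi_4(K)\,n.$$

*Proof. Upper bound.* Apply the three nonzero linear functionals on $\mathbb F_2^2$ to each coordinate of the code in Lemma 5. This gives a binary code of length $3n$ and doubles all distances. Let $n_0$ be the number of binary coordinates that vanish on $S_0$. Averaging the weights of the nonzero elements of $S_0$ gives
$$4d(1-2^{-s})\le3n-n_0.\tag{5}$$

Next average over pairs of words in different cosets. Each of the $n_0$ coordinates is constant on cosets, so it separates at most a fraction $\lfloor M^2/4\rfloor/\binom M2=M'/(2M'-2)$ of these pairs. Every other coordinate separates exactly half of them. Thus
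$$4d(M'-1)\le3n(M'-1)+n_0.\tag{6}$$
Adding (5) and (6) gives $4d(M'-2^{-s})\le3nM'$, that is, $d\le\pi_4(K)n$.

*Lower bound.* We first construct a classical code with words indexed by $(j,v)\in[M']\times\mathbb F_2^s$. Consider two lists of coordinates.

- List I, defined for $s\ge2$, contains the maps $(j,v)\mapsto u_j+\phi(v)$, for all $u\in(\mathbb F_2^2)^{M'}$ and all surjective linear $\phi:\mathbb F_2^s\to\mathbb F_2^2$.
- List II contains the maps $(j,v)\mapsto(b_j,\,u_j+\phi(v))$, for all $b\in\mathbb F_2^{M'}$ of weight $M'/2$, all $u\in\mathbb F_2^{M'}$, and all nonzero linear $\phi:\mathbb F_2^s\to\mathbb F_2$.

Each coordinate takes each value $K/4$ times. Two distinct indices $(j,v)$ and $(j',v')$ agree on the following fraction of each list.

| | $j=j'$ | $j\ne j'$ |
|---|---|---|
| List I | $(2^{s-2}-1)/(2^s-1)$ | $1/4$ |
| List II | $(2^{s-1}-1)/(2^s-1)$ | $(M'-2)/(4M'-4)$ |

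For $M=2$, List II alone is equidistant. For $s\ge2$, the first entry is smaller than the second in List I and larger in List II. So suitable numbers of copies of the two lists give an equidistant code. By Lemma 1 its relative distance is $\pi_4(K)$.

Repeat this code as often as desired, translate it, and keep the indices $j\le M$. The words have the form $w_j+\sum_av_ag_a$, with $w_1=0$ and $g_1,\dots,g_s$ independent.

We can change the symplectic product of any two of the vectors $g_1,\dots,g_s,w_2,\dots,w_M$ without affecting the other products. To do so, append a coordinate that is $(1,0)$ on the first vector, $(0,1)$ on the second, and zero on the rest. With at most $\binom{s+M-1}2$ such coordinates, we arrange that
$$\langle g_a,g_b\rangle=\langle w_j,w_k\rangle=0,\qquad\langle w_j,g_a\rangle=\text{the $a$th binary digit of }j-1.$$
No distance decreases. After padding with zeros, the length is $n$ and the distance is $d\ge\pi_4(K)n-O(1)$.

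Start from $|0\rangle^{\otimes s}$ and $n-s$ ebits, and apply a Clifford unitary on the sender's side that takes $Z_a$ to a Pauli operator with label $g_a$, for $a\le s$. The resulting state $|S\rangle$ has $S_I=\operatorname{span}(g_1,\dots,g_s)$. The states $\psi_j=E_{w_j}|S\rangle$ lie in different joint eigenspaces of the operators $E_{g_a}$, which act on $A$ alone, so (4) holds. Finally, $\langle\psi_j|E_z|\psi_k\rangle=0$ unless $z\in w_j+w_k+S_I$. Hence all errors of weight below $d$ are detected. ∎

## IV. Measurement codes

We now let the codeword of a classical message be the outcome of a measurement. The following notion is that of a quantum independent set [19], for the graph joining words at distance less than $\Delta$.

**Definition 7.** An $(\ell,N,\Delta)_q$ *measurement code* on a Hilbert space $\mathcal H$ consists of measurements $\{P^m_x\}_{x\in\Sigma^\ell}$, one for each $m\in[N]$, such that
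$$m\ne m'\ \text{ and }\ P^m_xP^{m'}_y\ne0\quad\Longrightarrow\quad d(x,y)\ge\Delta.$$
It is *equidistant* if $d(x,y)=\Delta$ in all these cases.

To send $m$, one measures half of a maximally entangled state and transmits the outcome $x$. Confusable words for different messages then leave the receiver with orthogonal states. When $\mathcal H=\mathbb C$, this is a classical code.

### A. Uniform families

A large expected distance does not suffice in Definition 7. The next condition makes the distance independent of the outcomes.

**Definition 8.** A *uniform family* of size $N$ consists of a finite set $T$ and measurements $\{\Pi^m_a(t)\}_{a\in\Sigma}$ on $\mathcal H$, for $m\in[N]$ and $t\in T$, such that

1. for each fixed $m$, all the projections $\Pi^m_a(t)$ commute;
2. for $m\ne m'$, we have $\mathbb E_t\sum_a\Pi^m_a(t)\Pi^{m'}_a(t)=g_{mm'}I$ for a scalar $g_{mm'}$.

Its *imbalance* is
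$$\eta=\mathbb E_t\sum_a\tau\Big(\Big(\sum_m\Pi^m_a(t)-\frac NqI\Big)^2\Big).$$

**Lemma 9.** *A uniform family of size $N$ on $\mathcal H$ yields an equidistant $(\ell,N,\Delta)_q$ measurement code on $\mathcal H^{\otimes N!}$, with $\ell=N!\,|T|$ and*
$$\frac\Delta\ell=\pi_q(N)-\frac{\eta}{N(N-1)}.$$

*Proof.* For $x\in\Sigma^T$, let $P^m_x=\prod_t\Pi^m_{x_t}(t)$. These form a measurement by condition 1. Multiplying condition 2 by $P_x^m$ on the left and by $P_y^{m'}$ on the right gives
$$\Big(1-\frac{d(x,y)}{|T|}\Big)P^m_xP^{m'}_y=g_{mm'}P^m_xP^{m'}_y.\tag{7}$$
So nonorthogonal outcomes agree in exactly $g_{mm'}|T|$ positions. Expanding the square in $\eta$ gives
$$\sum_{m\ne m'}g_{mm'}=N^2/q-N+\eta.$$

Take one copy of $\mathcal H$ for each permutation $\sigma$ of $[N]$. For message $m$, measure $\{P_x^{\sigma(m)}\}$ on that copy, and concatenate the outcomes. Nonorthogonal outcomes of different messages now agree in a fraction of positions equal to the mean of the $g_{mm'}$. This gives the stated distance. ∎

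### B. Quaternary codes from Pauli observables

Take $\Sigma=\{\pm1\}^2$. Commuting Hermitian involutions $A,B$ define the measurement $\Pi_{(a,b)}=(I+aA)(I+bB)/4$. For two such pairs,
$$\sum_{a,b}\Pi_{(a,b)}\Pi'_{(a,b)}=\tfrac14(I+AA'+BB'+ABA'B').\tag{8}$$

**Lemma 10.** *For each $m\in[N]$, let $A_m,B_m$ be Hermitian involutions on $k$ qubits that lie in the span of one commuting set of Pauli operators. The set may depend on $m$. Then there is a uniform family of size $N$ on $k$ qubits with*
$$\eta=\tfrac14\,\tau\Big(\big(\textstyle\sum_mA_m\big)^2+\big(\sum_mB_m\big)^2+\big(\sum_mA_mB_m\big)^2\Big).$$

*Proof.* Let $T$ be the set of all Pauli labels, and use the pairs $(E_tA_mE_t^\dagger,E_tB_mE_t^\dagger)$. Conjugation by $E_t$ only changes the signs of Pauli operators, so condition 1 holds. By (3), $\mathbb E_tE_tYE_t^\dagger=\tau(Y)I$ for every $Y$, so condition 2 holds. The formula for $\eta$ follows by expanding $\Pi_{(a,b)}$ and summing over the signs. ∎

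A small example shows the effect.

**Example 11.** There is an $(8,6,7)_4$ measurement code on two qubits, whereas $A_4(8,7)\le5$.

The messages are the permutations $\rho$ of $\{X,Y,Z\}$. The three operators $-\operatorname{sgn}(\rho)\,W\otimes\rho(W)$, for $W=X,Y,Z$, commute and have product $I$. Up to signs, they form a line of the Mermin–Peres square [15], [20]. Use them as $A$, $B$, $AB$, and conjugate by the four Pauli operators on the second qubit.

By (8), this is a uniform family with $|T|=4$. It has $g_{\rho\rho'}=0$ for permutations of opposite sign, and $g_{\rho\rho'}=1/4$ for distinct permutations of equal sign.

Name the even permutations $1,2,3$ and the odd ones $1',2',3'$. Append four deterministic coordinates in which the only agreeing pairs are, respectively,
$$\{11',22'\},\quad\{33',12'\},\quad\{23',31'\},\quad\{13',21'\}.$$
By (7), nonorthogonal outcomes of different messages agree in at most one of the eight positions.

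Six classical words have at least two agreeing pairs in each coordinate. That makes $16$ agreements among $15$ pairs, so their minimum distance is at most $6$.

**Theorem 12.** *Suppose that $N\equiv0\pmod4$, or that $N\equiv1\pmod4$ and $N\ge25$. Then for some $\ell$ there is an equidistant $(\ell,N,\Delta)_4$ measurement code on qubits with $\Delta/\ell=\pi_4(N)$. For $N=9$, there is one with $\Delta/\ell=121/144$.*

*Proof.* Using the five lines of Mermin's pentagram [15], define
$$\begin{aligned}
2F_1&=XII+IXI+IIX-XXX,\\
2F_2&=-XII+IZI-IIZ-XZZ,\\
2F_3&=-ZII-IXI+IIZ-ZXZ,\\
2F_4&=ZII-IZI-IIX-ZZX,\\
2F_5&=XXX+XZZ+ZXZ+ZZX.
\end{aligned}$$
In each line the four signed terms commute and have product $-I$. Four signs with product $-1$ sum to $\pm2$, so $F_i^2=I$. Each Pauli operator appears once with each sign, so $F_1+\dots+F_5=0$.

For the $25$ pairs $(F_i\otimes I,\,I\otimes F_j)$, all three sums in Lemma 10 vanish. The same holds for the four pairs $(\pm I,\pm I)$. Combining copies of these lists gives $\eta=0$ for the stated values of $N$, and Lemma 9 applies.

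For $N=9$, take the five pairs $(F_i,F_i)$ and two copies each of $(I,-I)$ and $(-I,I)$. The three sums are $0$, $0$, and $I$. So $\eta=1/4$, and $\Delta/\ell=27/32-1/288=121/144$. ∎

### C. Arbitrary alphabets

For general $q$ we need a counting proof of the Kochen–Specker theorem modulo $q$. This is known in substance from the work of Harding, Jager, and Smith on group-valued measures [16]. Ciardo [21] and Frembs [22] recently applied that work to linear systems modulo $q$; see also [23]. We include a proof because we must be free to choose the dimension. Orthonormal bases are regarded as sets of rank-one projections.

**Lemma 13.** *Let $q\ge2$, and let $h$ be a sufficiently large multiple of $q$. There is a finite list of orthonormal bases of $\mathbb C^h$ whose length is $1$ modulo $q$, and in which every projection occurs a multiple of $q$ times.*

*Proof.* Let $G$ be the abelian group generated by a symbol $\mathbf 1$ and symbols $[v]$ for the rays of $\mathbb C^h$, subject to $\sum_{v\in\mathcal B}[v]=\mathbf 1$ for every orthonormal basis $\mathcal B$. It suffices to show that $\mathbf 1\in qG$. Indeed, in the free abelian group we then have
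$$\mathbf 1\equiv\sum_{\mathcal B}c_{\mathcal B}\Big(\mathbf 1-\sum_{v\in\mathcal B}[v]\Big)\pmod q$$
for a finite sum with $0\le c_{\mathcal B}<q$. The list with $c_{\mathcal B}$ copies of each $\mathcal B$ has the required properties.

For a subspace $V$, let $[V]$ be the sum of $[v]$ over an orthonormal basis of $V$. Completing with a fixed basis of $V^\perp$ shows that this is well defined.

Let $p^a$ be a prime power dividing $q$. There is a complex Hadamard matrix of some order $k$ divisible by $p^a$, whose entries are $r$th roots of unity with $p\nmid r$.

- For odd $p$, take $r=2$ and the Paley matrix [24] of a prime congruent to $-1$ modulo $4p^a$.
- For $p=2$, take $r=3$ and the $a$th tensor power of Butson's matrix of order $6$ [25].

Let $\dim V=k$, and fix orthonormal coordinates in $V$. Multiply the columns of the matrix by $r$th roots of unity in all $r^k$ ways. Each time, the rows form an orthogonal basis of $V$. Each of the $k$ rows runs exactly once through all vectors $v$ whose entries are $r$th roots of unity. Hence $r^k[V]=k\sum_v[v]$, and so $[V]\in p^aG$.

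Suppose that $h>k$. Two orthogonal rays can be completed to $k$-dimensional subspaces by the same $k-1$ orthonormal vectors, so they are congruent modulo $p^aG$. Any two rays are orthogonal to a third, so all rays are congruent. Thus $\mathbf 1\equiv h[v]\equiv0$ modulo $p^aG$. For large $h$ this holds for every prime power dividing $q$, and therefore $\mathbf 1\in qG$. ∎

We next turn this list into projections whose sum is a nonintegral scalar and whose averaged products are scalars.

**Lemma 14.** *For $q$ and $h$ as in Lemma 13, there are integers $L,w$, a finite set $T$, and projections $C_0(t),\dots,C_L(t)$ on $\mathbb C^h$, for $t\in T$, such that*

1. *for each fixed $i$, the projections $C_i(t)$ commute;*
2. *$\mathbb E_tC_i(t)$ and $\mathbb E_tC_i(t)C_j(t)$ are scalars for all $i,j$;*
3. *$\sum_iC_i(t)=(w-1/q)I$ for all $t$.*

*Proof.* Let $\zeta=e^{2\pi\mathrm i/q}$. Write out all occurrences of projections in the list as $P_1,\dots,P_u$, one basis after another, and put $V_e=I+(\zeta-1)P_e$.

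*A sequence of commuting steps.* Starting from $I$, multiply successively by $V_1,\dots,V_u$. Then multiply by all the $V_e^{-1}$, in an order in which equal projections are consecutive.

A complete basis contributes the scalar $\zeta$, and a complete group of equal projections contributes $I$. Consequently, each factor commutes with the running product before it. Every running product has $q$th power $I$, and the final product is $\zeta I$.

We insert dummy factors $V_{u+1}=\dots=V_{3u}=I$. Multiply by $V_{u+j}$ immediately after the $j$th of the $2u$ steps above. At the very end, multiply by $V_{u+1}^{-1},\dots,V_{3u}^{-1}$ in this order. We now have $L=6u$ steps,
$$U_0=I,\qquad U_i=U_{i-1}V_{e(i)}^{\epsilon_i},\qquad U_L=\zeta I.$$
Each $e\in[3u]$ is used once with exponent $+1$ and later once with exponent $-1$.

Let $O_i$ be the set of indices used exactly once in the first $i$ steps. Then $O_L=O_0=\emptyset$, and we claim that $O_0,\dots,O_{L-1}$ are distinct. For $i\le4u$, the dummy indices in $O_i$ are the first $\lfloor i/2\rfloor$ of them, and consecutive sets differ. For $4u<i<L$, the sets $O_i$ are distinct nonempty sets of dummy indices that omit $u+1$. This proves the claim.

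*Phases and carries.* Let $T=\mathbb Z_q^{3u+1}$. For $t=(t_0,\dots,t_{3u})$, put
$$V_e(t)=\zeta^{t_e}V_e,\qquad U_i(t)=\zeta^{\,t_0+\sum_{e\in O_i}t_e}\,U_i.$$
Then $U_i(t)=U_{i-1}(t)V_{e(i)}(t)^{\epsilon_i}$ and $U_L(t)=\zeta U_0(t)$.

Define $\lambda(\zeta^a)=a$ for $0\le a<q$, and apply $\lambda$ to unitaries through their eigenvalues. If $U$ and $V$ commute and $U^q=V^q=I$, then $(\lambda(U)+\lambda(V)-\lambda(UV))/q$ is a projection. It is the carry bit of an addition modulo $q$. Set
$$C_i(t)=\frac{1-\epsilon_i}2I+\frac{\lambda(U_{i-1}(t))+\epsilon_i\lambda(V_{e(i)}(t))-\lambda(U_i(t))}{q}\qquad(1\le i\le L),$$
$$C_0(t)=I+\frac{\lambda(U_L(t))-\lambda(U_0(t))-I}{q}.$$
Each is a carry bit or the complement of one, and so is a projection.

For $i\ge1$, the operator $C_i(t)$ lies in the commutative algebra generated by $U_{i-1}$ and $V_{e(i)}$, while $C_0(t)$ is a scalar. This proves property 1. In $\sum_iC_i(t)$ all terms involving $\lambda$ cancel, which proves property 3 with $w=3u+1$.

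For property 2, consider the unitaries
$$V_1(t),\dots,V_{3u}(t),\ U_0(t),\dots,U_{L-1}(t).$$
Each has the form $\zeta^{b\cdot t}Y$ with $Y^q=I$, and the vectors $b$ are distinct nonzero $0/1$ vectors. Every $C_i(t)$ is a sum of terms $f(\zeta^{b\cdot t}Y)$, each a function of just one of these unitaries.

The average of $f(\zeta^aY)$ over $a\in\mathbb Z_q$ is a scalar, since it takes the same value on every eigenspace of $Y$. This handles single terms, and products of two terms involving the same unitary. Two distinct nonzero $0/1$ vectors $b,b'$ have a $2\times2$ minor equal to $\pm1$, so $b\cdot t$ and $b'\cdot t$ are independent and uniform. The average of any remaining product therefore factors into two scalars. ∎

**Theorem 15.** *Let $q\ge2$, and let $h$ be a sufficiently large multiple of $q$. For every sufficiently large $N$, there are a length $\ell$ and an equidistant $(\ell,N,\Delta)_q$ measurement code on a tensor power of $\mathbb C^h$ with $\Delta/\ell=\pi_q(N)$.*

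*Proof.* Let $\Sigma=\{0,\dots,q-1\}$ and $N\ge q^3(L+1)$. Choose $0\le\nu<q$ with $\nu\equiv-N\pmod q$.

For each symbol $a\ne0$, take $\nu$ copies of the system in Lemma 14. All copies act on the same space $\mathbb C^h$, but their parameters $t$ are independent. Each copy supplies $L+1$ messages. Its $i$th message outputs $a$ on the range of $C_i(t)$ and $0$ on the orthogonal complement. This gives $N_1=\nu(q-1)(L+1)\le N/q$ messages.

For each symbol $a$, the projections of these messages sum to a scalar $n_a\le N_1$. If $a\ne0$, then $n_a=\nu(w-1/q)$, so $N/q-n_a$ is an integer. Since $\sum_a(N/q-n_a)=N-N_1$, the same holds for $a=0$. These integers are nonnegative. For each $a$, add $N/q-n_a$ messages that always output $a$.

We now have $N$ messages and $\eta=0$. The family is uniform, by properties 1 and 2 of Lemma 14 and the independence of the copies. Lemma 9 completes the proof. ∎

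## V. From measurement codes to EA quantum codes

Following [10], [11], we teleport the logical state and send the encoded outcome by dense coding. Ordinary teleportation needs a maximally entangled state of Schmidt rank $M$, whereas Definition 2 supplies only Schmidt rank $D^c$. We cannot absorb the mismatch with extra messages, since even one would lower the bound to $\pi_q(M^2+1)$.

Instead we teleport into a window of $M$ consecutive positions on a long cycle. Only overlapping windows have to be told apart, and $M$ colors do this everywhere except near one cut of the cycle. We use two colorings with opposite cuts and pass gradually from one to the other.

**Theorem 16.** *Suppose that an $(\ell,M^2,\Delta)_{D^2}$ measurement code exists on $\mathcal H=(\mathbb C^D)^{\otimes k}$. Let $r\ge M$ be an integer, and put*
$$s=\lceil\log_DM\rceil,\qquad g=\lceil\log_D(2r+4M)\rceil,\qquad n=s+g+2k+r\ell.$$
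*Then there is an $((n,M,(r-M+1)\Delta;\,n-s))_D$ EA code.*

*Proof.* Index the messages by $\mathbb Z_M^2$, and let $R=D^g$. For $j\in\mathbb Z_R$, let $\|j\|$ be the cyclic distance from $j$ to $0$. Let $\kappa_1(j)$ and $\kappa_2(j)$ be the residues modulo $M$ of the representatives of $j$ in $[0,R)$ and in $(-R/2,R/2]$, respectively. Put
$$f(j)=\min\{r,\max\{0,\|j\|-M\}\}.$$

If $0<\|j-j'\|<M$, then $|f(j)-f(j')|\le M-1$, and
$$f(j)>0\ \Rightarrow\ \kappa_1(j)\ne\kappa_1(j'),\qquad f(j)<r\ \Rightarrow\ \kappa_2(j)\ne\kappa_2(j').\tag{9}$$
Indeed, $f(j)>0$ gives $\|j\|>M$, and $f(j)<r$ gives $\|j\|<R/2-M$. In either case the relevant representatives of $j$ and $j'$ differ by a nonzero integer of absolute value below $M$.

*The encoder.* The vectors
$$\varphi_{j,b}=\frac1{\sqrt M}\sum_{a=0}^{M-1}e^{2\pi\mathrm iab/M}|a\rangle|j+a\rangle,\qquad j\in\mathbb Z_R,\ b\in\mathbb Z_M,$$
form an orthonormal basis of $\mathbb C^M\otimes\mathbb C^R$. For $\omega=(j,b,x,y)$ with $x,y\in\Sigma^\ell$, let
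$$\Lambda_\omega=|\varphi_{j,b}\rangle\langle\varphi_{j,b}|\otimes P_\omega,\qquad P_\omega=P_x^{(\kappa_1(j),b)}\otimes P_y^{(\kappa_2(j),b)}.$$
The $\Lambda_\omega$ form a measurement on $\mathbb C^M\otimes\mathbb C^R\otimes\mathcal H\otimes\mathcal H$.

Let $z(\omega)\in\Sigma^{r\ell}$ consist of $f(j)$ copies of $x$ followed by $r-f(j)$ copies of $y$. Then
$$U=\sum_\omega\Lambda_\omega\otimes E_{z(\omega)}$$
is a unitary on $\mathbb C^M\otimes(\mathbb C^D)^{\otimes c}$, where $c=g+2k+r\ell$. The sender applies $U$ to the logical state and her halves of $c$ maximally entangled pairs. She embeds $\mathbb C^M$ in $s$ qudits and transmits all $n$ qudits. Condition 1 of Definition 2 holds because she acts only on her side.

*The distance.* Write an error of weight less than $(r-M+1)\Delta$ as $E'\otimes E''$, where $E''$ acts on the last $r\ell$ qudits. We use the same letter for the compression of $E'$ to $\mathbb C^M\otimes\mathbb C^R\otimes\mathcal H\otimes\mathcal H$.

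The compression of the error to the code is $D^{-c}$ times the partial trace of $U^\dagger(E'\otimes E'')U$ over everything except $\mathbb C^M$. This partial trace is the sum, over $\omega=(j,b,x,y)$ and $\omega'=(j',b',x',y')$, of
$$\operatorname{Tr}\big(E_{z(\omega)}^\dagger E''E_{z(\omega')}\big)\cdot\operatorname{Tr}(P_\omega YP_{\omega'})\cdot\operatorname{Tr}_{\mathbb C^R}|\varphi_{j,b}\rangle\langle\varphi_{j',b'}|,\tag{10}$$
where $Y=\langle\varphi_{j,b}|E'|\varphi_{j',b'}\rangle$ acts on $\mathcal H\otimes\mathcal H$. We show that every term is a multiple of the identity.

If $(j,b)=(j',b')$, the last factor is $I/M$. If $\|j-j'\|\ge M$, the last factor is zero. If $P_{\omega'}P_\omega=0$, the middle factor is zero.

In the remaining case, compare $z(\omega)$ with $z(\omega')$. Their first $\min\{f(j),f(j')\}$ blocks are $x$ and $x'$, and their last $r-\max\{f(j),f(j')\}$ blocks are $y$ and $y'$. These are at least $r-M+1$ blocks.

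In each such block, the two words are nonorthogonal outcomes of different messages. The messages differ by (9) if $j\ne j'$, and because $b\ne b'$ otherwise. Hence
$$d(z(\omega),z(\omega'))\ge(r-M+1)\Delta>\operatorname{wt}(E''),$$
and the first factor of (10) is zero. ∎

## VI. The optimal distance of long EA codes

We now combine the bounds with the constructions.

**Theorem 17.** *For each $D\ge2$ there is $M_0(D)$ such that, for every fixed $M\ge M_0(D)$ and $n\to\infty$,*
$$\pi_{D^2}(M^2)\,n-O(\log n)\le d_D(n,M)\le\pi_{D^2}(M^2)\,n.$$
*For qubits this holds for every fixed $M\ge2$ with $M\ne3$, and*
$$\tfrac{121}{144}\,n-O(\log n)\le d_2(n,3)\le\tfrac{27}{32}\,n.$$
*The implied constants depend on $D$ and $M$. The lower bounds are attained with $c=n-\lceil\log_DM\rceil$.*

*Proof.* The upper bounds are Lemma 3.

For the lower bounds, fix a measurement code with $M^2$ messages. For general $D$, use Theorem 15 with $q=D^2$ and $h$ a large power of $D$. For qubits, use Theorem 12. It applies because an even square is divisible by $4$ and an odd square is $1$ modulo $4$.

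Given $n$, choose the largest $r$ for which the code of Theorem 16 has length at most $n$. Then $r\ell=n-O(\log n)$. Pad the code to length $n$ with halves of unused maximally entangled pairs, which does not reduce the distance. The distance is at least $(\Delta/\ell)n-O(\log n)$. ∎

**Corollary 18.** *Each of the following holds for all sufficiently large $n$, with the other parameters fixed.*

1. *If $M$ is not a power of two, then $d_2(n,M)-d_{\rm CWS}(n,M)\ge\varepsilon_Mn$ for a constant $\varepsilon_M>0$.*
2. *For $s\ge2$, there is a qubit EA code of length $n$ and dimension $\lfloor\sqrt2\cdot2^s\rfloor$ such that every EA-CWS code of the same length and distance has dimension at most $2^s$.*
3. *Suppose that $D=2$ and $M\ge3$ is odd, or that $M\ge M_0(D)$ and $D\nmid M$. Then there is an $((n,M,d;c))_D$ EA code with $M^2>A_{D^2}(n,d)$.*

*Proof.* For claim 1, compare Theorems 6 and 17. Since $M$ is not a power of two, $K>M^2$. For $M=3$, we have $\pi_4(K)=4/5<121/144$.

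For claim 2, let $M=\lfloor\sqrt2\cdot2^s\rfloor\ge5$. An EA-CWS code of dimension above $2^s$ has an EA-CWS subcode of dimension $2^s+1$. For that dimension, $K=(2^s+2)2^{s+1}>M^2$. So its distance is smaller than $d_2(n,M)$ for large $n$.

For claim 3, note that $D^2\nmid M^2$. By Lemma 1, a classical code with $M^2$ words has relative distance at most $\pi_{D^2}(M^2+1)$. This is smaller than the constant in the lower bound of Theorem 17. For qubits with $M=3$, the comparison is $120/144<121/144$. ∎

Table I lists the first values. The classical column follows from Lemma 1. It is attained by using every most nearly balanced assignment of symbols as a coordinate.

**Table I.** Asymptotically optimal relative distance for qubits.

| $M$ | EA-CWS codes | Quaternary codes with $M^2$ words | All EA codes |
|---|---|---|---|
| 2 | $1$ | $1$ | $1$ |
| 3 | $4/5$ | $5/6$ | between $121/144$ and $27/32$ |
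| 4 | $4/5$ | $4/5$ | $4/5$ |
| 5 | $36/47$ | $39/50$ | $25/32$ |
| 6 | $36/47$ | $27/35$ | $27/35$ |
| 7 | $16/21$ | $75/98$ | $49/64$ |
| 8 | $16/21$ | $16/21$ | $16/21$ |

## VII. Conclusions

For long qubit codes of fixed dimension with unrestricted entanglement, the CWS assumption lowers the optimal relative distance exactly when the dimension is not a power of two. In code size, the loss can approach a factor of $\sqrt2$. For odd dimensions, general EA codes also exceed the classical quaternary limit. An upper bound on $A_4(n,d)$ therefore applies to $M^2$ for every EA-CWS code, but it needs a separate proof for general EA codes.

Our quantum codes are very long, and we do not claim that they violate any of the SDP values tabulated in [6]. At the qubit parameters of Corollary 18(3), $M^2$ exceeds $A_4(n,d)$ by only one word. It remains open whether the ratio $M^2/A_4(n,d)$ can be unbounded.

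Two questions are left within the present setting. The first is the exact constant for $M=3$, which would be $27/32$ if a quaternary uniform family of size $9$ with zero imbalance existed on qubits. The second is whether the term $O(\log n)$, which comes from transmitting the register $\mathbb C^R$, can be replaced by $O(1)$.
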